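# The best residual rate of the subspace iteration for the algebraic Riccati equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Cayley subspace iteration of Lin and Simoncini, started from zero, for the equation $A^*X+XA-XBB^*X+C^*C=0$, where $B$ has $m$ columns and $C$ has $p$ rows. We determine how fast the best shifts reduce the trace norm of the residual, in the worst case over $B$. Let $\nu=\min\{p^2,pm+1\}$. For passive $A$, any $k$ steps of ADI on the Lyapunov equation ($B=0$) are matched by at most $\nu k$ steps on the Riccati equation, whatever $B$ is. In particular, with one output the quadratic term costs no extra step. For $p\ge2$ we construct examples with real diagonal $A$ in which no $\nu k-1$ shifts suffice. For Hermitian $A$ with spectrum in a given negative interval, the worst-case relative residual after $K$ optimally shifted steps is therefore the Zolotarev number of index $\lfloor K/\nu\rfloor$, up to a factor polynomial in $K$. We also show that min-max shifts based on the Hamiltonian spectrum can stagnate on a problem for which one shift is enough. The shifts in our upper bounds come from a topological argument, and we give no algorithm for finding them.

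## 1. Introduction

Consider the continuous algebraic Riccati equation
$$
\mathcal R(X):=A^*X+XA-XFX+G=0,\qquad F=BB^*,\quad G=C^*C, \tag{1.1}
$$
with $A\in\mathbb C^{n\times n}$ stable, $B\in\mathbb C^{n\times m}$ and $0\ne C\in\mathbb C^{p\times n}$. The graph of its stabilizing solution is an invariant subspace of the Hamiltonian matrix
$$
\mathcal H=\begin{bmatrix}A&-F\\-G&-A^*\end{bmatrix}.
$$
Lin and Simoncini [10] approximate this subspace by the iteration
$$
\begin{bmatrix}M_j\\N_j\end{bmatrix}=(\mathcal H+\alpha_jI)^{-1}(\mathcal H-\bar\alpha_jI)\begin{bmatrix}I\\X_{j-1}\end{bmatrix},\qquad X_j=N_jM_j^{-1}, \tag{1.2}
$$
where the shifts $\alpha_j$ have positive real part. We always take $X_0=0$. They prove that the matrices $M_j$ are then nonsingular, and they derive a low rank recursion for $X_j$. That recursion is continuous in the shifts, and it also defines $X_j$ when $\mathcal H+\alpha_jI$ is singular. For $F=0$ the method is the ADI iteration for the Lyapunov equation.

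The same iterates are produced by the quadratic ADI method and by RADI [2]. They are characterized by the rank of their residual in [3]. Massoudi, Opmeer and Reis [11] interpret them as optimal costs of projected control problems, and prove convergence under the non-Blaschke condition on the shifts.

Much less is known about the speed that good shifts can deliver. For $F=0$ and Hermitian $A$ it is described by Zolotarev numbers; see, e.g., [1]. For $F\ne0$, the proposal in [10, section 5.2] is to solve a rational min-max problem on the spectrum of $\mathcal H$. Later strategies use projected Hamiltonian or closed-loop matrices [2], [13]. These spectra depend on $F$, and the experiments in [10] show that rescaling $B$ can turn fast convergence into near stagnation. The conclusions of [10] suggest that a refined shift selection could help considerably.

The purpose of this paper is to find the limit of such refinements. The answer is governed by the integer
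$$
\nu=\min\{p^2,\;pm+1\}. \tag{1.3}
$$
For passive $A$ and any $F$, at most $\nu k$ suitable shifts give a residual no larger than that of $k$ prescribed ADI steps on the Lyapunov equation (Theorem 3.2). The comparison involves no constant. For $p\ge2$ the number $\nu k$ cannot be lowered even by one (Theorem 4.1). For Hermitian $A$ with spectrum in a given interval, the optimally shifted iteration is thus asymptotically $\nu$ times slower than ADI in the worst case (Corollary 4.2). We are not aware of an earlier rate for (1.2) that is uniform in $F$, or of an earlier lower bound of this kind for all shifts.

Section 5 adds two results. The min-max shifts of [10] admit no such guarantee, already for $p=m=1$. On the other hand, for passive $A$ and generic ADI shifts, the factor $\nu$ disappears if the scalar shifts are replaced by a shift matrix.

All our statements concern the residual, which is the quantity monitored in [10] and [2], and not the error. The good shifts depend on $F$ and on $k$, and we prove only their existence. The worst case is taken with no bound on $\|B\|$. The use of Borsuk's theorem on finite Blaschke products is borrowed from the work of Fisher and Micchelli on $n$-widths [5].

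We use the following notation. The open half-planes are $\mathbb C_\pm$, and $A$ is *passive* if $A+A^*\prec0$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For a list of shifts $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_K)$ in $\mathbb C_+$, possibly empty or with repetitions, we set
$$
\operatorname{res}(\boldsymbol\alpha,F)=\|\mathcal R(X_K)\|_1/\|G\|_1 .
$$
Both matrices have rank at most $p$, so the other two norms change this ratio by a factor of at most $p$.

The spaces $H^2$ and $H^\infty$ are the Hardy spaces of $\mathbb C_-$, taken entrywise for matrix functions, and $\|f\|_\infty=\sup_{i\mathbb R}\|f(z)\|$. The orthogonal projector of $L^2(i\mathbb R)$ onto $H^2$ is $P$, and $Q=I-P$. For a strictly proper rational $f$ without imaginary poles, $Pf$ and $Qf$ are the sums of its principal parts in $\mathbb C_+$ and $\mathbb C_-$. We keep this meaning for proper $f$, so that $f=f(\infty)+Pf+Qf$. We write $f^*(z)=f(-\bar z)^*$, which is the pointwise adjoint on $i\mathbb R$.

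The Blaschke product of the list $\boldsymbol\alpha$ is
$$
r(z)=\prod_{j=1}^K\frac{z+\bar\alpha_j}{z-\alpha_j}.
$$
A general Blaschke product of degree $K$ is $\eta r$ with $|\eta|=1$.

## 2. Properties of the residual

In this section we describe the residual by a $p\times p$ rational function and study its dependence on the shifts. For $U\in\mathbb C^{n\times p}$ and a $p\times p$ function $f\in H^\infty$, let
$$
U\circ f=\frac1{2\pi i}\oint(zI-A^*)^{-1}Uf(z)\,dz,
$$
where the contour lies in $\mathbb C_-$ and encloses the spectrum of $A^*$. For passive $A$, von Neumann's inequality for matrix functions [12], applied to the Cayley transform of $A^*$, gives
$$
\|U\circ f\|_F\le\|f\|_\infty\|U\|_F . \tag{2.1}
$$

Let $L=[I_p,\dots,I_p]\in\mathbb R^{p\times pK}$. We call $\Sigma\in\mathbb C^{pK\times pK}$ a *shift matrix* if its eigenvalues lie in $\mathbb C_+$ and $(\Sigma,L)$ is observable. The equations
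$$
V\Sigma-A^*V=C^*L,\qquad \Sigma^*T+T\Sigma=L^*L+V^*FV \tag{2.2}
$$
then have unique solutions, and $T\succ0$. The next two propositions restate the structure found in [10, section 6] for $p=1$; see also [3]. We include proofs for the block case.

**Proposition 2.1.** *Let $\Sigma$ be a shift matrix, $X=VT^{-1}V^*$, and*
$$
\varphi(z)=I-L(\Sigma-zI)^{-1}T^{-1}L^* . \tag{2.3}
$$
*Then $\mathcal R(X)=WW^*$ with $W=C^*-VT^{-1}L^*=C^*\circ\varphi$. Moreover, $\|\varphi\|_\infty\le1$.*

*Proof.* The first equation in (2.2) gives
$$
\mathcal R(X)=C^*C-C^*LT^{-1}V^*-VT^{-1}L^*C+VT^{-1}(T\Sigma+\Sigma^*T-V^*FV)T^{-1}V^*,
$$
and the second turns this into $WW^*$. The identity $W=C^*\circ\varphi$ follows from
$$
V=\frac1{2\pi i}\oint(zI-A^*)^{-1}C^*L(\Sigma-zI)^{-1}dz .
$$
Let $\mathcal L=[L;B^*V]$. For $z\in i\mathbb R$ we have
$$
T^{-1}\mathcal L^*\mathcal LT^{-1}=(\Sigma-zI)T^{-1}+T^{-1}(\Sigma-zI)^* .
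$$
Hence $I-\mathcal L(\Sigma-zI)^{-1}T^{-1}\mathcal L^*$ is unitary, and $\varphi(z)$ is its leading block. ∎

**Proposition 2.2.** *For distinct shifts, the iterate $X_K$ of (1.2) equals $VT^{-1}V^*$ with $\Sigma=\operatorname{diag}(\boldsymbol\alpha)\otimes I_p$.*

*Proof.* The blocks of $V$ and $T$ are
$$
V_j=(\alpha_jI-A^*)^{-1}C^*,\qquad T_{ij}=\frac{I+V_i^*FV_j}{\bar\alpha_i+\alpha_j}.
$$
By continuity we may assume that every $\mathcal H+\alpha_jI$ is nonsingular. Write
$$
f(z)=\prod_j\frac{z-\bar\alpha_j}{z+\alpha_j}=1+\sum_j\frac{t_j}{z+\alpha_j}.
$$
Then $X_K=NM^{-1}$, where $[M;N]=f(\mathcal H)[I;0]$.

The second block row of $(\mathcal H+\alpha_jI)[x_j;y_j]=[I;0]$ gives $y_j=V_jCx_j$. Multiplying the first block row by $V_i^*$ and using $V_i^*A=\bar\alpha_iV_i^*-C$ gives
$$
V_i^*x_j=\frac{V_i^*}{\bar\alpha_i+\alpha_j}+T_{ij}Cx_j .
$$
Let $D$ have block rows $t_jCx_j$. Then $N=VD$ and $V_i^*M=f(\bar\alpha_i)V_i^*+(TD)_i=(TD)_i$. Therefore $N=VT^{-1}V^*M$. ∎

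We need a form of $\varphi$ that remains valid when shifts coalesce or leave the half-plane. Let
$$
g(z)=-C(zI+A)^{-1}B\in H^2\cap H^\infty .
$$
For a Blaschke product $u$, let $\Pi_uy=u\,Q(y/u)$ be the orthogonal projector of $H^2$ onto $H^2\ominus uH^2$. We define a $p\times p$ function $\varphi_u$ and an $m\times p$ function $\chi_u\in H^2$ by
$$
\chi_u=P(g^*\varphi_u),\qquad \varphi_u=uI-\Pi_u(g\chi_u). \tag{2.4}
$$
If $\Gamma$ denotes multiplication by $g$ on $H^2$, this system is equivalent to
$$
(I+\Gamma^*\Pi_u\Gamma)\chi_u=P(ug^*), \tag{2.5}
$$
so it has exactly one solution. Equation (2.5) is a projected normal equation of the kind used in [11].

Let $u=\eta r$. By (2.4), both $\varphi_u$ and $\chi_u$ are proper rational functions with denominator $\prod_j(z-\alpha_j)$, and
$$
\varphi_u+g\chi_u\in uH^\infty,\qquad \varphi_{\eta r}=\eta\varphi_r,\qquad \chi_{\eta r}=\eta\chi_r . \tag{2.6}
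$$

**Lemma 2.3.**

*(i) If $u_i\to u$ almost everywhere on $i\mathbb R$ and $g_i\to g$ in $L^2$ and in $L^\infty$, then the solutions of (2.4) converge locally uniformly in $\mathbb C_-$.*

*(ii) For every list of shifts, with Blaschke product $r$, we have $\|\varphi_r\|_\infty\le1$ and*
$$
\operatorname{res}(\boldsymbol\alpha,F)=\|C^*\circ\varphi_r\|_F^2/\|C\|_F^2 .
$$

*Proof.* (i) By dominated convergence, multiplication by $u_i$ and by $\bar u_i$ converges strongly on $L^2$. Thus $\Pi_{u_i}\to\Pi_u$ strongly. The operators in (2.5) converge strongly and their inverses have norm at most one, so the inverses converge strongly too. The right-hand sides converge in $L^2$. Hence $\chi_{u_i}$ and $\varphi_{u_i}-u_iI$ converge in $H^2$, and therefore locally uniformly. The $u_i$ converge locally uniformly by the Poisson formula.

(ii) By (i) and the continuity of $X_K$, it suffices to treat distinct shifts. We show that $\varphi_r$ is then the function (2.3). Let $Y_j$ be the blocks of $T^{-1}L^*$. Since $g^*(\alpha_j)=B^*V_j$,
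$$
\varphi=I-\sum_j\frac{Y_j}{\alpha_j-z},\qquad \chi:=P(g^*\varphi)=-\sum_j\frac{B^*V_jY_j}{\alpha_j-z}.
$$
Since $g(-\bar\alpha_i)=V_i^*B$, we obtain $(\varphi+g\chi)(-\bar\alpha_i)=I-\sum_jT_{ij}Y_j=0$. Thus $(\varphi-rI)+g\chi\in rH^2$. The entries of $\varphi-rI$ are combinations of the functions $1/(\alpha_j-z)$, which are orthogonal to $rH^2$. Hence $\varphi-rI=-\Pi_r(g\chi)$, and (2.4) holds. ∎

For $F=0$ we have $\varphi_r=rI$, and we recover the ADI residual factor $r(A^*)C^*$.

## 3. Comparison with the ADI iteration

Let $b$ be the Blaschke product of $k$ given ADI shifts. We look for shifts such that $\varphi_r$ vanishes at the zeros of $b$. These conditions are nonlinear in the shifts. By (2.6), however, they are odd in the Blaschke product, so the Borsuk–Ulam theorem applies.

For a nonzero polynomial $q$, let $u_q$ be the Blaschke product whose zeros are those of $q$ in $\mathbb C_-$, with multiplicities. Its unimodular factor is fixed by $(q/u_q)(-1)>0$.

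**Lemma 3.1.** *Let $v$ be a Blaschke product. On the nonzero polynomials of degree at most $N$, the map $q\mapsto(\varphi_{vu_q},\chi_{vu_q})$ is odd, and it is continuous with respect to locally uniform convergence in $\mathbb C_-$.*

*Proof.* Oddness follows from $u_{-q}=-u_q$ and (2.6). Let $q_i\to q\neq0$. By Lemma 2.3(i), it suffices to show that every subsequence has a further subsequence along which $u_{q_i}\to u_q$ almost everywhere.

We may assume that the number of zeros of $q_i$ in $\mathbb C_-$ is constant and that each such zero $\theta$ converges in the Riemann sphere. We may also assume that the numbers $\theta/\bar\theta$ and the unimodular factors of $u_{q_i}$ converge. If the limit of $\theta$ lies in $\mathbb C_-$, then $(z-\theta)/(z+\bar\theta)$ tends to a factor of the same form. Otherwise it tends to a unimodular constant, except at one boundary point at most.

By Hurwitz's theorem, the limits in $\mathbb C_-$ are exactly the zeros of $q$ there. Hence $u_{q_i}\to\eta u_q$ with $|\eta|=1$. Since $q_i/u_{q_i}\to q/(\eta u_q)$ locally uniformly in $\mathbb C_-$, the normalization at $-1$ gives $\eta=1$. ∎

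We can now prove the upper bound.

**Theorem 3.2.** *Let $A$ be passive and let $\boldsymbol\beta$ be any list of $k$ shifts. For every $B\in\mathbb C^{n\times m}$ there is a list $\boldsymbol\alpha$ of at most $\nu k$ shifts such that*
$$
\operatorname{res}(\boldsymbol\alpha,BB^*)\le\operatorname{res}(\boldsymbol\beta,0).
$$
*If the data are real and $\boldsymbol\beta$ is closed under conjugation, then $\boldsymbol\alpha$ can be chosen closed under conjugation.*

*Proof.* Let $b$ be the Blaschke product of $\boldsymbol\beta$. For a matrix function $f\in H^\infty$, let $J(f)$ collect the coefficients of its Hermite interpolation polynomial, of degree less than $k$, at the zeros of $b$. The map $J$ is linear and continuous under locally uniform convergence. Moreover, $J(f)=0$ if and only if $f\in bH^\infty$.

We claim that $\varphi_u\in bH^\infty$ for some Blaschke product $u$ of degree at most $\nu k$.

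First take $N=p^2k$. By Lemma 3.1, $q\mapsto J(\varphi_{u_q})$ is an odd continuous map from the unit sphere of $\mathbb C^{N+1}$ to $\mathbb C^N$. By the Borsuk–Ulam theorem [4] it has a zero. This gives $u=u_q$ of degree at most $p^2k$.

Next take $N=pmk$ and apply the same argument to $q\mapsto J(\chi_{bu_q})$. We obtain $u=bu_q$ of degree at most $(pm+1)k$ with $\chi_u\in bH^\infty$. Since $b$ divides $u$, (2.6) gives $\varphi_u\in bH^\infty$. The claim follows by taking the better of the two constructions.

Write $u=\eta r$, and let $\boldsymbol\alpha$ be the list of poles of $r$. Then $\varphi_r=bf$ with $f\in H^\infty$ and $\|f\|_\infty=\|\varphi_r\|_\infty\le1$. By (2.1),
$$
\|C^*\circ\varphi_r\|_F=\|(b(A^*)C^*)\circ f\|_F\le\|b(A^*)C^*\|_F , \tag{3.1}
$$
which is the stated inequality.

In the real case we restrict $q$ to real polynomials. Then $g$, $b$ and $u_q$ satisfy $\overline{h(\bar z)}=h(z)$. By uniqueness in (2.4), so do $\varphi_u$ and $\chi_u$. The two maps above now go from the unit sphere of $\mathbb R^{N+1}$ to $\mathbb R^N$, and the argument is unchanged. ∎

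**Remark 3.3.** For $p=1$ we have $\nu=1$, whatever the rank of $F$. For each passive $A$ and each row vector $C$, Theorem 3.2 then gives
$$
\sup_{F\succeq0}\ \inf_{\boldsymbol\alpha}\operatorname{res}(\boldsymbol\alpha,F)=\inf_{\boldsymbol\alpha}\operatorname{res}(\boldsymbol\alpha,0),
$$
where $\boldsymbol\alpha$ ranges over lists of at most $k$ shifts. With one output and optimal shifts, the linear equation is the hardest case.

## 4. A lower bound for all shifts

The factor $\nu$ in Theorem 3.2 comes from counting interpolation conditions. We now show that it cannot be improved. For $\kappa>1$ let
$$
Z_k=Z_k(\kappa)=\min_{\deg r=k}\ \max_{z\in[-\kappa,-1]}|r(z)|^2,\qquad Z_0=1,
$$
be the Zolotarev numbers, where $r$ ranges over Blaschke products.

We use the following classical facts; see [1] and its references. There is an extremal function with real shifts, and it takes the values $\pm\sqrt{Z_k}$ alternately at $k+1$ points of the interval. There is also a number $\omega=\omega(\kappa)\ge\pi^2/\log(4\kappa)$ such that $Z_k\le4e^{-\omega k}$ and $Z_k^{1/k}\to e^{-\omega}$.

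The main result of this section is proved in the appendix.

**Theorem 4.1.** *Let $p\ge2$ and $m\ge1$. There is a constant $c>0$, depending only on $p$, with the following property. For all $k\ge1$, $\kappa>1$ and $\delta>0$ there exist a real diagonal $A$ of order $n=p(\nu-1)k$ with spectrum in $[-\kappa,-1]$, and matrices $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$, such that*

*(i) some list $\boldsymbol\beta$ of $k$ real shifts gives $\operatorname{res}(\boldsymbol\beta,0)\le\delta$;*

*(ii) every list $\boldsymbol\alpha$ of fewer than $\nu k$ shifts in $\mathbb C_+$ gives*
$$
\operatorname{res}(\boldsymbol\alpha,BB^*)\ge c\,k^{-13}Z_{k-1}(\kappa).
$$

The bound in (ii) does not depend on $\delta$. Thus $\nu k-1$ steps cannot match $k$ ADI steps, even up to an arbitrarily large factor. The bound covers all complex shifts, so it applies to every adaptive strategy, including one with full knowledge of the data.

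Let $\mathcal E_K$ be the supremum of $\inf_{\boldsymbol\alpha}\operatorname{res}(\boldsymbol\alpha,BB^*)$, where the infimum is over lists of at most $K$ shifts. The supremum is over all $n$, all Hermitian $A$ with spectrum in $[-\kappa,-1]$, all $B$ with $m$ columns and all $C\neq0$ with $p$ rows.

**Corollary 4.2.** *For all $p,m\ge1$, $\kappa>1$ and $K\ge0$,*
$$
c\,(K+1)^{-13}\,Z_{\lfloor K/\nu\rfloor}(\kappa)\ \le\ \mathcal E_K\ \le\ Z_{\lfloor K/\nu\rfloor}(\kappa),
$$
*where $c>0$ depends only on $p$. For fixed $p$, $m$ and $\kappa$, the least $K$ with $\mathcal E_K\le\tau$ is therefore $(\nu+o(1))\,\omega^{-1}\log(1/\tau)$ as $\tau\to0$.*

*Proof.* The upper bound is Theorem 3.2 with the $\lfloor K/\nu\rfloor$ Zolotarev shifts. For $p\ge2$ the lower bound is Theorem 4.1 with $k=\lfloor K/\nu\rfloor+1$.

For $p=1$, take $B=0$ and $C=[1,\dots,1]$, and let $A$ be diagonal with the $K+1$ alternation points for $Z_K$ as entries. Lemma A.2 gives $\operatorname{res}(\boldsymbol\alpha,0)\ge Z_K/(K+1)$.

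The last statement follows from $Z_k^{1/k}\to e^{-\omega}$. ∎

For instance, the worst-case slowdown relative to ADI is $3$ for two outputs and one input, and $9$ for three outputs and three inputs.

## 5. The choice of the shifts

### 5.1. Shifts from the Hamiltonian spectrum

For real data, the selection proposed in [10, section 5.2] amounts to minimizing
$$
\max\{|r(\mu)|:\ \mu\in\mathbb C_-\text{ is an eigenvalue of }\mathcal H\} \tag{5.1}
$$
over lists of $K$ shifts. These shifts can be arbitrarily worse than those of Theorem 3.2. The next result holds whether the minimum is taken over real lists, over lists closed under conjugation, or over all lists.

**Proposition 5.1.** *Let $K\ge1$, $\kappa>1$ and $0<\delta<1$. There is a real problem of order $K+1$, with $p=m=1$ and $A$ diagonal with spectrum in $[-\kappa,-1]$, for which every minimizer $\boldsymbol\alpha$ of (5.1) gives $\operatorname{res}(\boldsymbol\alpha,F)>1-\delta$. For the same problem, one suitable real shift gives a relative residual less than $\delta$.*

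*Proof.* Let $N=K+1$ and $\zeta(z)=(z+1)/(z-1)$. Choose $\gamma>0$ with $\gamma^4/(1+\gamma^2)^2>1-\delta$. For distinct $\lambda_1,\dots,\lambda_N\in[-\kappa,-1]$, take $A=\operatorname{diag}(\lambda_i)$ and $C=[1,\dots,1]$. Choose $B$ by partial fractions so that
$$
g(z)=\gamma\Big(1-\prod_{i=1}^N\frac{z-\lambda_i}{z+\lambda_i}\Big).
$$
We let all $\lambda_i$ tend to $-1$. Then $g\to\gamma(1-\zeta^N)$ in $L^2$ and $L^\infty$. By Theorem 3.2 with $\boldsymbol\beta=(1)$, one real shift gives a relative residual of at most $\max_i|\zeta(\lambda_i)|^2$, which tends to zero.

Taking a Schur complement gives
$$
\det(zI-\mathcal H)=\prod_i(z^2-\lambda_i^2)\,\big(1+g(z)g(-z)\big).
$$
This polynomial tends to $(z^2-1)^N\big(1+\gamma^2(2-\zeta^N-\zeta^{-N})\big)$. The stable eigenvalues of $\mathcal H$ thus tend to the points $z_j$ with
$$
\zeta_j:=\zeta(z_j)=\rho e^{2\pi ij/N},\qquad \rho^N+\rho^{-N}=2+\gamma^{-2},\quad 0<\rho<1 .
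$$

We claim that the minimizing shifts all tend to $1$. Let $u$ be a locally uniform limit of a subsequence of their Blaschke products. Then $u$ is a Blaschke product of degree at most $K$. Comparison with the list $(1,\dots,1)$ shows that $D=\operatorname{diag}(u(z_j))$ satisfies $\|D\|\le\rho^K$.

The matrix $\mathcal K=[(1-\zeta_j\bar\zeta_l)^{-1}]_{j,l}$ is circulant. For $s=0,\dots,K$ it has the eigenvector $e_s=(e^{2\pi ijs/N})_j$ with eigenvalue $\sigma_s=N\rho^{2s}/(1-\rho^{2N})$. The Pick matrix $\mathcal K-D\mathcal KD^*$ has rank at most $\deg u<N$; see [6]. For a unit null vector $x$,
$$
\sigma_K\le x^*\mathcal Kx=x^*D\mathcal KD^*x\le\rho^{2K}\sigma_0=\sigma_K .
$$
Equality forces $x$ to be a multiple of $e_K$, and $D^*x$ to be a multiple of $e_0$ of norm $\rho^K$. Hence $u(z_j)=\eta\zeta_j^K$ for all $j$, with $|\eta|=1$. An interpolation problem with singular Pick matrix has at most one solution in the unit ball of $H^\infty$. Therefore $u=\eta\zeta^K$, and the claim follows from Hurwitz's theorem.

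For $r=\zeta^K$ and $g=\gamma(1-\zeta^N)$, the solution of (2.4) is
$$
\varphi=\frac{\gamma^2+\zeta^K}{1+\gamma^2},\qquad \chi=\frac{\gamma(\zeta^K-1)}{1+\gamma^2}.
$$
Indeed, $\zeta^{-N}\varphi$ has no pole in $\mathbb C_+$, so $P(g^*\varphi)=\gamma(\varphi-1)=\chi$. Also $\Pi_r(g\chi)=\gamma\chi=r-\varphi$. By Lemma 2.3, the relative residual of the minimizers tends to $|\varphi(-1)|^2=\gamma^4/(1+\gamma^2)^2$. Both assertions thus hold when the $\lambda_i$ are close enough to $-1$. ∎

### 5.2. Shift matrices

By Proposition 2.2, the iteration with distinct shifts uses only shift matrices of the form $\operatorname{diag}(\boldsymbol\alpha)\otimes I_p$. A general shift matrix of order $pk$ can be reduced to Schur form. The matrix $V$ in (2.2) is then obtained from $pk$ shifted systems with one right-hand side each, as in tangential ADI [14]. With this freedom the factor $\nu$ disappears.

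**Theorem 5.2.** *Let $A$ be passive. Let $\boldsymbol\beta$ be a list of $k$ distinct shifts such that no $\theta_j=-\bar\beta_j$ is an eigenvalue of $A^*$. For every $F\succeq0$ there is a shift matrix $\Sigma$ of order $pk$ such that $X=VT^{-1}V^*$, defined by (2.2), satisfies*
$$
\|\mathcal R(X)\|_1/\|G\|_1\le\operatorname{res}(\boldsymbol\beta,0).
$$

*Proof.* We take the residual factor as the unknown. Let $\Lambda=\operatorname{diag}(\theta_j)\otimes I_p$. It is stable, and $(\Lambda,L)$ is observable. For $W\in\mathbb C^{n\times p}$ define $V$ and $T$ by
$$
V\Lambda-A^*V=WL,\qquad \Lambda^*T+T\Lambda=V^*FV-L^*L . \tag{5.2}
$$
Then $V$ is linear in $W$, $T$ is even in $W$, and $T\succ0$ at $W=0$. Where $T\succ0$, define the odd map $\Psi(W)=W+VT^{-1}L^*$ and the matrix $\Sigma=\Lambda+T^{-1}L^*L$.

Substitution shows that (2.2) holds with $\Psi(W)$ in place of $C^*$. The pair $(\Sigma,L)$ is observable. The second equation in (2.2) and $T\succ0$ then place the eigenvalues of $\Sigma$ in $\mathbb C_+$, so $\Sigma$ is a shift matrix. We must solve $\Psi(W)=C^*$.

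Consider the open symmetric neighborhood of zero
$$
\mathcal U=\{W:\ T\succ0,\ \|\Psi(W)\|_F<\|C\|_F+1\}.
$$
On $\mathcal U$, Proposition 2.1 gives
$$
A^*X+XA+\Psi(W)\Psi(W)^*=XFX+WW^*,\qquad X=VT^{-1}V^*\succeq0 .
$$
Taking traces and using $A+A^*\prec0$ shows that $W$ and $X$ are bounded on $\mathcal U$. By (5.2),
$$
\operatorname{tr}\big(T^{-1}(L^*L+V^*FV)\big)=2\operatorname{tr}(FX)-2\Re\operatorname{tr}\Lambda .
$$
Hence $L^*L+V^*FV\preceq c_0T$ for a constant $c_0$, on $\mathcal U$ and so on its closure.

At a point of the closure, $Tx=0$ therefore implies $Lx=0$ and $FVx=0$. Then (5.2) gives $T\Lambda x=0$. The kernel of $T$ is thus a $\Lambda$-invariant subspace of $\ker L$, so it is trivial.

It follows that $\Psi$ is continuous on $\overline{\mathcal U}$ and that $\|\Psi\|_F=\|C\|_F+1$ on $\partial\mathcal U$. By Borsuk's theorem [4], the degree of $\Psi$ on $\mathcal U$ at $0$ is odd. The degree at $C^*$ is the same, so $\Psi(W)=C^*$ has a solution.

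For this solution the function (2.3) satisfies
$$
\varphi(z)L=L(\Sigma-zI)^{-1}(\Lambda-zI).
$$
The $j$th block column shows that $\varphi(\theta_j)=0$. Thus $\varphi$ is divisible by the Blaschke product of $\boldsymbol\beta$, and we conclude as in (3.1). ∎

## 6. Conclusions

For passive $A$, at most $\nu=\min\{p^2,pm+1\}$ times as many steps of the subspace iteration are needed to match an ADI residual of the linear equation. This factor is exact. In particular, the single output case analyzed in [10, section 6] differs from the block case: it is the only one in which optimal scalar shifts always remove the cost of the quadratic term. For generic ADI shifts, a shift matrix removes this cost for any number of outputs.

The main remaining question is computational. The good shifts solve an interpolation problem for the residual function, and Proposition 5.1 shows that the spectral min-max problem is no substitute for it. It would be useful to know whether residual minimizing strategies, such as those of [9] for the linear case, can approximate these shifts cheaply. We have not tried to optimize the exponent $13$ in Theorem 4.1.

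## Appendix

We prove Theorem 4.1, starting with three lemmas. For a Blaschke product $b$ and $f\in H^\infty$, write
$$
|f|_b=\inf_{h\in H^\infty}\|f-bh\|_\infty .
$$
This is a seminorm, and $|fh|_b\le|f|_b\|h\|_\infty$. Poles of a matrix function are counted, with multiplicity, as zeros of its least common denominator.

**Lemma A.1.** *Let $f$ be a proper rational matrix function without imaginary poles. If $f$ has at most $d$ poles in $\mathbb C_-$, then*
$$
\|Qf\|_\infty\le2d\operatorname{dist}(f,H^\infty)\le2d\|f\|_\infty .
$$
*If $f$ has at most $d$ poles in $\mathbb C_+$, then $\|Pf\|_\infty\le2d\|f\|_\infty$.*

*Proof.* By testing with unit vectors we may assume that $f$ is scalar. The supremum norm of a strictly proper rational function with all poles in one half-plane is at most twice the sum of its Hankel singular values [7], [8]. The Hankel operator of $Qf$ is that of $f$. It has rank at most $d$ and norm at most $\operatorname{dist}(f,H^\infty)$. The second statement follows by reflection. ∎

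From now on $\theta_1,\dots,\theta_k\in[-\kappa,-1]$ are the alternation points of the extremal function $r_*$ for $Z_{k-1}$. For $k=1$ any point will do. We set
$$
b(z)=\prod_{j=1}^k\frac{z-\theta_j}{z+\theta_j},
$$
which is the Blaschke product of $\boldsymbol\beta=(-\theta_1,\dots,-\theta_k)$.

**Lemma A.2.** *Every Blaschke product $u$ of degree at most $k-1$ satisfies $\max_j|u(\theta_j)|^2\ge Z_{k-1}$. Consequently, every matrix function $f\in H^\infty$ satisfies*
$$
\sum_j\|f(\theta_j)\|_F^2\ge Z_{k-1}|f|_b^2 .
$$

*Proof.* The first statement is the usual alternation argument, and it is trivial for $k=1$. Replacing a shift $\alpha$ by $|\alpha|$, or adding a shift, does not increase $|u|$ on the negative real axis. We may thus assume that $u$ is the Blaschke product of a list of $d=k-1\ge1$ positive shifts.

Over the product of the two denominators, $u-r_*$ has an odd numerator of degree at most $2d-1$. If $|u(\theta_j)|^2<Z_{k-1}$ for all $j$, this numerator is nonzero and has $d$ negative zeros. Being odd, it has at least $2d+1$ zeros, a contradiction.

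For scalar $f$, Pick's theorem [6] says that the interpolant of least norm at $\theta_1,\dots,\theta_k$ is $|f|_b$ times a Blaschke product of degree at most $k-1$. This gives the second statement for scalars. The matrix case follows by summing over the entries. ∎

If $m>p$ we use $p$ columns of $B$ and set the others to zero, which does not change $\nu$. We thus assume $m\le p$.

**Lemma A.3.** *For $p\ge2$ there are $E_1,\dots,E_{\nu-1}\in\mathbb R^{p\times m}$, with sum $S$, such that $I,SE_1^T,\dots,SE_{\nu-1}^T$ are linearly independent.*

*Proof.* Choose $S$ of rank $m$ such that $SS^T$ is not a multiple of $I$. The map $E\mapsto SE^T$ is injective.

If $m<p$, its range does not contain $I$, and we let $\mathcal M=\mathbb R^{p\times m}$. If $m=p$, we let $\mathcal M$ be a hyperplane that contains $S$ but not $S^{-T}$. In both cases $\dim\mathcal M=\nu-1$, and $SE^T\ne I$ for all $E\in\mathcal M$. Any basis of $\mathcal M$ with sum $S$ has the required property. ∎

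*Proof of Theorem 4.1.* Fix the matrices of Lemma A.3. Constants in $O(\cdot)$ depend only on $p$, and for functions this notation refers to $\|\cdot\|_\infty$. Let
$$
g_0=\sum_{\ell=1}^{\nu-1}(1-b^\ell)E_\ell,\qquad \varepsilon^2=\varepsilon_0k^{-5},
$$
where $\varepsilon_0\in(0,1]$ will be chosen small, depending only on $p$. We construct a problem with $g$ close to $\varepsilon g_0$. For this problem $\varphi_r$ can be small at the zeros of $b$ only if $r$ is nearly divisible by $b^\nu$.

*Step 1: the data.* For $1\le j\le k$ and $1\le\ell\le\nu-1$, choose distinct points $\theta_{j\ell}\in[-\kappa,-1]$ close to $\theta_j$, with $\theta_{j1}=\theta_j$. Set
$$
b_\ell(z)=\prod_{j=1}^k\frac{z-\theta_{j\ell}}{z+\theta_{j\ell}},\qquad g=\varepsilon\sum_{\ell=1}^{\nu-1}(1-b_1\cdots b_\ell)E_\ell .
$$
This function is strictly proper with simple real poles. Hence $g(z)=-\sum_{j,\ell}B_{j\ell}/(z+\theta_{j\ell})$ with real matrices $B_{j\ell}$. Let
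$$
A=\operatorname{diag}(\theta_{j\ell})\otimes I_p,\qquad C=[I_p,\dots,I_p],
$$
and let $B$ have block rows $B_{j\ell}$. Then $g(z)=-C(zI+A)^{-1}B$.

As $\theta_{j\ell}\to\theta_j$, we have $b_\ell\to b$ uniformly on $i\mathbb R$ and $b(\theta_{j\ell})\to0$. We take the points so close that $\operatorname{res}(\boldsymbol\beta,0)\le\delta$, which is (i), and that
$$
\|g-\varepsilon g_0\|_\infty\le\varepsilon^3 . \tag{A.1}
$$

*Step 2: an expansion valid for all shifts.* Let $r$ be the Blaschke product of any list of $K<\nu k$ shifts, and write $\varphi=\varphi_r$ and $\chi=\chi_r$.

The function $g^*\varphi$ is $O(\varepsilon)$ and has at most $K$ poles in $\mathbb C_+$. By (2.4) and Lemma A.1, $\chi=O(k\varepsilon)$. The function $g\chi/r$ has at most $K$ poles in $\mathbb C_-$, so
$$
\varphi-rI=-r\,Q(g\chi/r)=O(k^2\varepsilon^2). \tag{A.2}
$$
By (2.6) we can write $\varphi+g\chi=r\Omega$ with $\Omega\in H^\infty$. Then (A.2) gives $\Omega-I=O(k^2\varepsilon^2)$.

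By (A.1) and (A.2), the function $g^*\varphi-\varepsilon rg_0^*$ is $O(k^2\varepsilon^3)$. It has at most $K$ poles in $\mathbb C_+$. Another use of Lemma A.1 gives
$$
\chi=\varepsilon P(rg_0^*)+O(k^3\varepsilon^3),\qquad P(rg_0^*)=O(k).
$$
Therefore
$$
\varphi=r\Omega-\varepsilon^2g_0P(rg_0^*)+O(k^3\varepsilon^4).
$$

Define $r_\ell=1+P(rb^{-\ell})\in H^\infty$, so that $r_0=r$. Since $g_0^*=\sum_\ell(1-b^{-\ell})E_\ell^T$,
$$
P(rg_0^*)=rS^T-\sum_{\ell=1}^{\nu-1}r_\ell E_\ell^T .
$$
Moreover $g_0-S\in bH^\infty$. Modulo $bH^\infty$ we thus obtain
$$
\varphi\equiv rI+\varepsilon^2\sum_{\ell=1}^{\nu-1}r_\ell SE_\ell^T+r\,(\Omega-I-\varepsilon^2SS^T)+O(k^3\varepsilon^4). \tag{A.3}
$$

*Step 3: a lower bound for $|\varphi|_b$.* Suppose that
$$
|\varphi|_b\le k^4\varepsilon^4 . \tag{A.4}
$$
Since $k^2\varepsilon^2\le1$, (A.2) gives $|r|_b=O(k^2\varepsilon^2)$. The third term in (A.3) then has seminorm $O(k^4\varepsilon^4)$, and hence
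$$
\Big|\,rI+\varepsilon^2\sum_{\ell=1}^{\nu-1}r_\ell SE_\ell^T\Big|_b=O(k^4\varepsilon^4).
$$
Applying linear functionals dual to the independent matrices of Lemma A.3, we find
$$
|r_\ell|_b=O(k^4\varepsilon^2),\qquad \ell=0,\dots,\nu-1 . \tag{A.5}
$$

Neither $rb^{-\ell}-r_\ell$ nor $1/b$ has a pole in $\mathbb C_+$. Therefore $P(r_\ell/b)=P(rb^{-\ell-1})$. Since $r_\ell/b$ equals $1$ at infinity,
$$
r_\ell/b=r_{\ell+1}+Q(r_\ell/b).
$$
The function $r_\ell/b$ has at most $k$ poles in $\mathbb C_-$, and its distance from $H^\infty$ is $|r_\ell|_b$. Lemma A.1 gives $\|r_\ell-br_{\ell+1}\|_\infty\le2k|r_\ell|_b$. By telescoping and (A.5),
$$
\|r-b^\nu r_\nu\|_\infty\le2k\sum_{\ell=0}^{\nu-1}|r_\ell|_b=O(k^5\varepsilon^2)=O(\varepsilon_0).
$$

Fix $\varepsilon_0$ so small that this bound is less than one. Since $|r|=1$ on $i\mathbb R\cup\{\infty\}$, Rouché's theorem shows that $r$ and $b^\nu r_\nu$ have equally many zeros in $\mathbb C_-$. The first has $K<\nu k$ zeros and the second has at least $\nu k$. Thus (A.4) is false, and
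$$
|\varphi|_b>k^4\varepsilon^4=\varepsilon_0^2k^{-6}.
$$

*Step 4: the residual.* The block rows of $C^*\circ\varphi$ are the matrices $\varphi(\theta_{j\ell})$, and $\|C\|_F^2=p(\nu-1)k$. We keep only the rows with $\ell=1$. Lemmas 2.3 and A.2 then give
$$
\operatorname{res}(\boldsymbol\alpha,BB^*)\ge\frac{\sum_j\|\varphi(\theta_j)\|_F^2}{p(\nu-1)k}\ge\frac{\varepsilon_0^4}{p^3}\,k^{-13}Z_{k-1},
$$
which is (ii). ∎

## References

[1] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248.

[2] P. Benner, Z. Bujanović, P. Kürschner and J. Saak, *RADI: a low-rank ADI-type algorithm for large scale algebraic Riccati equations*, Numer. Math., 138 (2018), pp. 301–330.

[3] C. Bertram and H. Faßbender, *Riccati ADI: existence, uniqueness and new iterative methods*, arXiv:2004.11212, 2020.

[4] K. Deimling, *Nonlinear Functional Analysis*, Springer, 1985, Chapter 1.

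[5] S. D. Fisher and C. A. Micchelli, *The n-width of sets of analytic functions*, Duke Math. J., 47 (1980), pp. 789–801.

[6] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981, Chapter I.

[7] K. Glover, *All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds*, Internat. J. Control, 39 (1984), pp. 1115–1193.

[8] D. F. Enns, *Model reduction with balanced realizations: an error bound and a frequency weighted generalization*, Proc. 23rd IEEE Conference on Decision and Control, 1984, pp. 127–132.

[9] P. Kürschner, *Residual minimizing shift parameters for the low-rank ADI iteration*, arXiv:1811.05500, 2018.

[10] Y. Lin and V. Simoncini, *A new subspace iteration method for the algebraic Riccati equation*, arXiv:1307.3843, 2013; Numer. Linear Algebra Appl., 22 (2015), pp. 26–47. Section numbers refer to the arXiv version.

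[11] A. Massoudi, M. R. Opmeer and T. Reis, *Analysis of an iteration method for the algebraic Riccati equation*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 624–648.

[12] V. Paulsen, *Completely Bounded Maps and Operator Algebras*, Cambridge University Press, 2002.

[13] V. Simoncini, *Analysis of the rational Krylov subspace projection method for large-scale algebraic Riccati equations*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 1655–1674.

[14] T. Wolf, H. K. F. Panzer and B. Lohmann, *ADI iteration for Lyapunov equations: a tangential approach and adaptive shift selection*, arXiv:1312.1142, 2013.
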